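# On the cost of topological descriptors for graph products

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) can distinguish more graphs when it is computed on their box products with a reference graph, or *anchor*. We determine how large the anchor may have to be. We construct pairs of graphs on at most $n$ vertices that some anchor separates, although no anchor with fewer than $2^{\Omega(n)}$ vertices does so under any color-based filtration. The bound also holds for filtrations learned by message passing on the product. It is optimal up to the constant in the exponent, since $4^n$ vertices always suffice. We find the worst case for every number of colors, for both arbitrary and stable colorings. For products of polynomial-size factors, we show that $\Theta(n/\log n)$ factors are necessary and sufficient to match the power of all anchors. Finally, deciding whether any anchor separates two given graphs is PSPACE-complete, even for 8-regular graphs with four colors.

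## 1 Introduction

Persistent homology supplies graph neural networks (GNNs) with information about components and cycles that message passing misses [3]. For filtrations defined by colors, Immonen, Souza and Garg [2] characterized the pairs of graphs that 0-dimensional PH can distinguish. More power can be gained by changing the filtration [4] or by attaching further data to the diagrams [2, 5].

Ji, Souza and Garg [1] took a third route, which is to change the graph. They exhibited graphs $G$ and $H$ that PH cannot distinguish, but whose box squares it can. With a virtual node added, they showed that products are strictly more informative than their factors. In their classification experiments, they multiply each input by seven fixed anchors with at most ten vertices.

There are two evident ways to improve this method: use larger anchors, or use more factors. One might hope that anchors of polynomial size, or a bounded number of factors, already extract everything that products can reveal. We show that both hopes fail, and we determine the cost in each case. The number of colors has a sharp effect. With two colors, anchors of constant size suffice. With three, exponential size is needed. For colorings that are stable under message passing, three colors give an intermediate regime and the exponential regime begins at four.

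The closest quantitative result we know concerns a different invariant. Lichter and Vinall-Smeeth [6] give exponential lower bounds on the size of bounded-treewidth patterns that distinguish graphs by homomorphism counts. Restricting the pattern is essential there, because arbitrary patterns on $n$ vertices determine an $n$-vertex graph [7]. Our lower bound places no restriction on the anchor, and its proof is different.

Several of our tools are classical. We use fiber products of graphs [8], and our general upper bound adapts Lovász's counting argument [7]. Birget, Margolis, Meakin and Weil [9] showed that automata problems can remain PSPACE-complete for partial injections. Reading a deterministic computation as undirected reachability goes back to Lewis and Papadimitriou [10]. Our main construction turns such a computation into two graphs that an anchor can separate only if it is large enough to carry the entire run.

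Table 1 lists the results. The proofs are in Appendix A.

**Table 1: Summary of results.**

| Result | Statement |
|---|---|
| **Lower bound (Section 3)** | |
| Anchors may need $2^{\Omega(n)}$ vertices | Theorem 1 |
| The same holds for filtrations learned by message passing | Corollary 1 |
| **Matching bounds (Sections 4 and 5)** | |
| Worst-case anchor size for every number of colors | Theorem 2 |
| $\Theta(n/\log n)$ factors are necessary and sufficient | Theorem 3 |
| **Computation (Section 6)** | |
| Existence of a separating anchor is PSPACE-complete | Theorem 4 |

## 2 Preliminaries

A **graph** is a finite simple graph with a vertex coloring $c:V\to X$, which need not be proper. We write $V_x$ for the set of vertices of color $x$. An edge has **type** $\{x,y\}$ if its ends have colors $x$ and $y$, where $x=y$ is allowed. The **$\{x,y\}$-blocks** are the components of the graph on $V_x\cup V_y$ formed by the edges of that type.

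Two graphs have the **same counts** if they have equally many vertices of each color and equally many edges of each type. A coloring is **stable** if, for all $x,y$, all vertices of color $x$ have the same number of neighbors of color $y$. Logarithms are in base 2.

### 2.1 Anchors

The **box product** $G\,\Box\,A$ has vertex set $V(G)\times V(A)$. Two vertices are adjacent when they agree in one coordinate and are adjacent in the other. We call $(c(v),a)$ the **label** of the vertex $(v,a)$.

**Definition 1.** A **filtration rule** for $A$ assigns a time to each label and to each unordered pair of possibly equal labels, with no pair earlier than its members. It filters $G\,\Box\,A$ by inserting each vertex at the time of its label, and each edge at the time of the pair of labels at its ends.

The anchor $A$ **separates** $G$ and $H$ if some rule gives $G\,\Box\,A$ and $H\,\Box\,A$ different persistence diagrams in dimension 0 or 1. If such an anchor exists, the pair is **separable**, and $\alpha(G,H)$ is the least number of vertices of a separating anchor.

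As in [1], diagrams retain the pairs $(b,b)$. The color-based filtrations of [1] come in two kinds. In a *vertex-level* filtration, an edge appears as soon as both ends do. In an *edge-level* filtration, all vertices appear at time 0.

However $A$ is colored, the product color of a vertex is a function of its label, so Definition 1 covers both kinds. Conversely, if the vertices of $A$ have distinct colors outside $X$, then labels and product colors carry the same information. All the separations we construct use vertex-level or edge-level filtrations. Our results therefore also hold under the exact conventions of [1].

If the counts of $G$ and $H$ differ, then $\alpha(G,H)=1$. Indeed, each vertex contributes one birth, and each edge contributes either a death or a cycle, so injective filtrations recover the counts.

### 2.2 Test graphs

It is convenient to replace an anchor and its filtration by a single object.

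**Definition 2.** A **test** $T$ is a finite $X$-colored graph in which loops are allowed and every non-loop edge joins two different colors. Its vertices are called **nodes**, and parallel edges are identified. The fiber product $T\times G$ has vertices $(t,v)$ with $c(t)=c(v)$. It has an edge $(t,v)(t',v')$ whenever $tt'\in E(T)$ and $vv'\in E(G)$, where $t=t'$ for a loop. Put
$$h(T,G)=\beta_0(T\times G).$$
The test **distinguishes** $G$ and $H$ if $h(T,G)\ne h(T,H)$.

Let $T^\circ$ be the uncolored graph obtained from $T$ by deleting its loops and subdividing each remaining edge once.

**Proposition 1.** *Let $G$ and $H$ have the same counts.*

1. *If an anchor with $N$ vertices separates them, then a connected test with at most $2|X|N$ nodes distinguishes them.*
2. *If $T$ distinguishes them, then every anchor containing $T^\circ$ as a minor separates them, by an edge-level filtration with values $1$ and $2$.*

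**Example 1.** In [1, Figure 1], $G$ is a star with a red center, one red leaf and two blue leaves, and $H$ is the path blue–red–red–blue. For the three-node test red–blue–red, we get $h(T,G)=3$ and $h(T,H)=2$.

## 3 An Exponential Lower Bound for Anchors

Example 1 needs only a very small test. Our main result shows how far the worst case is from this.

> **Theorem 1.** *There is $\varepsilon>0$ with the following property. For every sufficiently large $n$, there are connected separable graphs $G$ and $H$, with the same counts and at most $n$ vertices, such that*
> $$\alpha(G,H)\ge 2^{\varepsilon n}.$$
> *They can be chosen in either of these classes:*
>
> *(a) graphs with three colors;*
>
> *(b) 8-regular graphs with four colors, in which every vertex has exactly two neighbors of each color.*

In practice, filtration values are often computed by a GNN, which may refine the input colors. Class (b) shows that this does not remove the obstruction.

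**Corollary 1.** *Let $G,H$ be as in Theorem 1(b), and let $A$ be any colored anchor with fewer than $2^{\varepsilon n}$ vertices. Run the same message-passing network, of any depth and width, on $G\,\Box\,A$ and $H\,\Box\,A$. Every vertex-level or edge-level filtration that uses the resulting embeddings as colors gives the same diagrams on both products.*

We prove Theorem 1 by encoding a reachability problem.

**Definition 3.** A **puzzle** consists of a finite set $Z$, injective partial maps $f_1,\dots,f_r$ from $Z$ to $Z$, and distinct subsets $S,F\subseteq Z$ of equal size. A **move** replaces a set $U\subseteq\operatorname{dom}f_i$ by $f_i(U)$, or does the reverse. The **length** of the puzzle is the least number of moves that turn $S$ into $F$. It is $\infty$ if this is impossible.

**Proposition 2.** *From a puzzle with $r\ge1$ maps and length $d$, one can construct in polynomial time connected graphs $G,H$ with the same counts and $O(r|Z|)$ vertices such that:*

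1. *$G$ and $H$ are separable if and only if $d<\infty$;*
2. *if $d<\infty$, then $\alpha(G,H)\ge d/(60r)$.*

*The graphs can be chosen in either class of Theorem 1. If $r=1$, they can instead be chosen stably colored with three colors.*

The two graphs are each made of two copies of a base graph, together with two extra edges that mark $S$ and $F$. In $G$ the extra edges lie in the same copy, and in $H$ they lie in different copies. This is a variant of the familiar two-copy reduction from connectivity to isomorphism.

A test notices the difference only if some component of its fiber product with the base graph meets both marks while avoiding certain *ground* vertices. To avoid the ground, the component must transport all of $S$ at once, using legal moves. The test must therefore be about as large as a solution of the puzzle.

It remains to supply long puzzles. Let $\lambda(m)$ be the largest order of a permutation of $m$ points. Landau [11] proved that $\ln\lambda(m)\sim\sqrt{m\ln m}$.

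**Proposition 3.**

1. *There are puzzles with $r=O(1)$, $|Z|=O(m)$ and finite length at least $2^{m-2}$.*
2. *Deciding whether a puzzle has finite length is PSPACE-hard.*
3. *For $m\geq 3$, there is a puzzle with $r=1$, $|Z|=m$ and length $\lfloor\lambda(m)/2\rfloor$.*

## 4 The Worst-Case Size of Anchors

We next show that Theorem 1 is optimal, both in its growth rate and in the number of colors it uses.

> **Theorem 2.** *The maximum of $\alpha(G,H)$ over separable pairs with at most $n$ vertices each grows as follows.*
>
> | | at most 2 colors | 3 colors | 4 or more colors |
> |---|---|---|---|
> | arbitrary colorings | $\Theta(1)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
> | stable colorings | $\Theta(1)$ | $2^{\Theta(\sqrt{n\log n})}$ | $2^{\Theta(n)}$ |
>
> *Explicitly, $\alpha(G,H)\le 4^n$ for every separable pair, and $\alpha(G,H)\le 6\lambda(n)+4$ for stable colorings with three colors.*

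Each regime has its own explanation. With two colors, all tests are governed by one zigzag module with five terms. With three stable colors, a smallest distinguishing test can only wind around the triangle of colors, so its size is limited by the order of a permutation. In the remaining cases, a test can follow an arbitrary computation in linear space.

## 5 Products with Many Factors

Instead of choosing a large anchor, one can iterate the product. Color each vertex of a $k$-fold product by the multiset of its coordinate colors, which extends the convention of [1]. The next theorem also holds for ordered tuples of colors.

We allow a **virtual component** $W$, that is, a graph with colors outside $X$ that is added disjointly to both inputs. Taking $W$ empty gives ordinary products. Taking $W$ to be a single vertex gives the virtual products of [1].

> **Theorem 3.**
>
> 1. *Let $G,H$ be as in Theorem 1, and let $W$ have at most $n^C$ vertices, where $C\ge1$. If*
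> $$k\le \frac{\varepsilon n}{(C+1)\log n},$$
> *then each color-based filtration gives the same diagrams on all products $G_1\Box\cdots\Box\,G_k$ with $G_i\in\{G\sqcup W,\ H\sqcup W\}$.*
> 2. *For $n\ge3$, there is a virtual component $W_n$ with $O(n^2)$ vertices with the following property. Put $k=2\lceil n/\log n\rceil+2$. For every separable pair $G,H$ with the same counts and at most $n$ vertices, edge-level PH distinguishes $(G\sqcup W_n)^{\Box k}$ from $(H\sqcup W_n)^{\Box k}$.*

In particular, for the graphs of Theorem 1, the first power that distinguishes $G\sqcup W_n$ from $H\sqcup W_n$ has $\Theta(n/\log n)$ factors. The gain from one factor to two found in [1] is thus the first step of an infinite hierarchy.

## 6 The Complexity of Finding a Separating Anchor

Since anchors can be so large, one would like to know in advance whether any anchor works.

> **Theorem 4.** *Deciding whether two graphs are separable is PSPACE-complete. It remains so for connected graphs in either class of Theorem 1. For graphs with two colors, it can be decided in linear time.*

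Isomorphism of colored graphs of bounded degree is decidable in polynomial time [14]. So, unless P = PSPACE, equivalence under all anchors is harder to decide on class (b) than isomorphism, which it is meant to approximate.

Membership in PSPACE does not follow from Theorem 2, because an exponentially large test cannot be stored. We show that it is enough to consider tests made of paths attached to at most two nodes. Such a test can be examined one edge at a time.

**Limitation.** These are worst-case results, and we have not optimized $\varepsilon$. The lower bounds cover color-based filtrations and those computed by message passing. They do not cover filtrations by global statistics of the product, such as betweenness centrality, or enriched descriptors such as those of [2, 5].

## 7 Conclusion

Larger anchors and additional factors keep increasing the expressive power of PH, but exhausting that power requires products of exponential size. This already happens with three colors, and on regular graphs whose four colors message passing cannot refine. It would be interesting to find natural graph classes, beyond two-colored graphs, for which anchors of polynomial size suffice.

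## References

[1] M. Ji, A. H. Souza and V. Garg. On topological descriptors for graph products. *NeurIPS*, 2025. arXiv:2511.08846.

[2] J. Immonen, A. H. Souza and V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023.

[3] M. Horn, E. De Brouwer, M. Moor, Y. Moreau, B. Rieck and K. Borgwardt. Topological graph neural networks. *ICLR*, 2022.

[4] R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826.

[5] J. L. Franco, A. Q. Moura, M. Ponti and A. Souza. Message-passing graph persistence. arXiv:2611.06801, 2026.

[6] M. Lichter and H. Vinall-Smeeth. An almost-tight size lower bound for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

[7] L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[8] J. R. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.

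[9] J.-C. Birget, S. Margolis, J. Meakin and P. Weil. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theoret. Comput. Sci.* 242, 2000.

[10] H. R. Lewis and C. H. Papadimitriou. Symmetric space-bounded computation. *Theoret. Comput. Sci.* 19, 1982.

[11] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Arch. Math. Phys.* (3) 5, 1903.

[12] P. Gabriel. Unzerlegbare Darstellungen I. *Manuscripta Math.* 6, 1972.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4, 1970.

[14] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.* 25, 1982.

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 1(1).** The function $h$ is additive over the components of a test. So it suffices to assume that no test with at most $2|X|N$ nodes distinguishes $G$ and $H$, and to show that every rule for an $N$-vertex anchor $A$ gives equal diagrams.

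Let $K_\tau$ be the subgraph of $G\,\Box\,A$ at time $\tau$. Build a test $T$ from the labels present at time $\tau$:

- Identify $(x,a)$ with $(x,a')$ whenever $aa'\in E(A)$ and their pair is present.
- Join the classes of $(x,a)$ and $(y,a)$ whenever their pair is present, by a loop if $x=y$.

This test has at most $|X|N$ nodes and does not depend on $G$. Contracting the edges of $K_\tau$ in the $A$-direction gives $T\times G$, up to parallel edges.

Fix $\sigma\le\tau$, and let $P$ be the set of nodes of $T$ that contain a label present at time $\sigma$. The rank $\rho$ of $H_0(K_\sigma)\to H_0(K_\tau)$ is the number of components of $T\times G$ that contain a vertex over $P$.

Let $T'$ consist of two copies of $T$ glued along $P$. A component of $T\times G$ gives one component of $T'\times G$ if it contains a vertex over $P$, and two otherwise. Hence
$$\rho=2h(T,G)-h(T',G).$$
All these ranks therefore agree for $G$ and $H$. They determine the 0-dimensional persistence pairs off the diagonal.

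The counts determine how many vertices and edges appear at each time. This gives the number of diagonal pairs. It also gives $\beta_1=|E|-|V|+\beta_0$ at each time, which determines the 1-dimensional diagram because cycles never die. ∎

**Proof of Proposition 1(2).** Take a minor model of $T^\circ$ in $A$. It has disjoint connected branch sets $A_t$ for the nodes of $T$ and $A_e$ for its non-loop edges. The set $D_t=A_t\cup\bigcup_{e\ni t}A_e$ is connected. Distinct nodes of the same color are not adjacent, so their sets $D_t$ are disjoint.

Choose $a_t\in A_t$ and $a_e\in A_e$. Give time 1 to the following pairs of labels, and time 2 to all others:

- $\{(c(t),a),(c(t),a')\}$, for every node $t$ and every edge $aa'$ of $A$ inside $D_t$;
- $\{(c(t),a_e),(c(t'),a_e)\}$, for every non-loop edge $e=tt'$;
- $\{(c(t),a_t),(c(t),a_t)\}$, for every node $t$ with a loop.

At time 1, contracting the edges of the first kind gives $T\times G$ together with some extra isolated vertices. Their number depends only on the counts. So $\beta_0$ at time 1 differs between the two products. ∎

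### A.2 Proofs for Section 3

**Proof of Proposition 2.**

*Step 1: the graphs.* A **layout** is a finite set of colored **rooms**, with two distinct rooms $p_S,p_F$ and a set of **doors** $p\to p'$ between distinct rooms. Each door carries either the identity map of $Z$ or one of the $f_i$. We require that the identity doors, taken without direction, connect all rooms. Specific layouts are given in Steps 4 and 5.

The base graph $B$ has a vertex $(p,z)$ of color $c(p)$ for each room $p$ and each $z\in Z$. It also has a **ground** vertex $o_x$ of each color $x$. Its edges are the following.

- **(B1)** The ground vertices form a clique.
- **(B2)** For each door $p\to p'$ with map $f$:
  - join $(p,z)$ to $(p',f(z))$ if $z\in\operatorname{dom}f$;
  - join $(p,z)$ to $o_{c(p')}$ if $z\notin\operatorname{dom}f$;
  - join $(p',z)$ to $o_{c(p)}$ if $z\notin\operatorname{im}f$.
- **(B3)** Put a path through $\{p_S\}\times S$, and join the other vertices of room $p_S$ to $o_{c(p_S)}$. Do the same with $F$ in room $p_F$.

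Fix $s\in S$ and $s'\in F$. Let $e_S$ be the edge from $(p_S,s)$ to $o_{c(p_S)}$, and let $e_F$ be the edge from $(p_F,s')$ to $o_{c(p_F)}$. Write $\vee$ for gluing two graphs along their ground cliques, and define
$$G=B\vee(B+e_S+e_F),\qquad H=(B+e_S)\vee(B+e_F).$$

These graphs have the same counts. They are also connected. Identity doors connect each $(p,z)$ to $(p_S,z)$ and to $(p_F,z)$, and hence to the ground unless $z\in S\cap F$. The path through $S$ connects the remaining vertices to a point of $S\setminus F$, which is nonempty.

*Step 2: which tests distinguish them.* Let $T$ be connected. By (B1), the vertices $(t,o_{c(t)})$ all lie in one component of $T\times B$. Call the other components **free**, and let $\nu$ be their number.

A **start site** is a vertex $(t,(p_S,s))$ such that $t$ has a loop. A **target site** is a vertex $(t,(p_F,s'))$ such that $t$ has a loop. Let $\mathcal S$ and $\mathcal F$ be the sets of free components containing a start site and a target site, respectively.

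The ends of $e_S$ have the same color, so $e_S$ lifts only over loops. Adding it merges exactly the members of $\mathcal S$ into the ground component. The same holds for $e_F$ and $\mathcal F$. Therefore
$$h(T,G)=1+2\nu-|\mathcal S\cup\mathcal F|,\qquad h(T,H)=1+2\nu-|\mathcal S|-|\mathcal F|,$$
and so
$$h(T,G)-h(T,H)=|\mathcal S\cap\mathcal F|. \tag{1}$$

A set of non-ground vertices of $T\times B$ is described by subsets $U(t,p)\subseteq Z$, one for each node $t$ and room $p$ of equal color. By (B2) and (B3), it is a union of components if and only if the following conditions hold.

- **(C1)** Let $tt'$ be an edge or loop of $T$, in either orientation. Let $p\to p'$ be a door with map $f$, where $c(p)=c(t)$ and $c(p')=c(t')$. Then $U(t,p)\subseteq\operatorname{dom}f$ and $U(t',p')=f(U(t,p))$.
- **(C2)** If $t$ has a loop, then $U(t,p_S)\in\{\emptyset,S\}$ and $U(t,p_F)\in\{\emptyset,F\}$, whenever these sets are defined.

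*Step 3: every distinguishing test is large.* Suppose that a connected test $T$ distinguishes $G$ and $H$. By (1), some free component contains both a start site and a target site. Let $U$ describe this component, and follow a path in it from the first site to the second.

By (C2), the set $U(t,p)$ equals $S$ at the beginning of the path and $F$ at its end. An edge from (B3) does not change $(t,p)$. By (C1), an edge from (B2) either preserves the set $U(t,p)$ or changes it by one move.

Thus $d<\infty$, and at least $d+1$ different sets occur among the $U(t,p)$. If the layout has $R$ rooms, it follows that
$$R\cdot|V(T)|>d. \tag{2}$$

In the next two steps we give layouts for which $d<\infty$ also implies that a distinguishing test exists. We say that a node has **state** $[U,p]$ if it carries the set $U$ in room $p$ and the empty set in its other rooms.

*Step 4: a layout with three colors.* Let $L=6r+3$. Take rooms $0,\dots,L$, where room $j$ has color $j\bmod3$. There are identity doors $j\to j+1$ for $0\le j<L$. For each $i=1,\dots,r$ there is also a door $6i\to6i-3$ carrying $f_i$. Put $p_S=0$ and $p_F=L$.

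We build a test from two kinds of path segments. In both, node $t_j$ has color $j\bmod3$, and all unspecified sets are empty.

- A *plain segment* for $U_0$ is a path $t_0,\dots,t_L$ without loops, with $U(t_j,j)=U_0$. Its end states are $[U_0,0]$ and $[U_0,L]$.
- A *move segment* for $U_0\subseteq\operatorname{dom}f_i$ is a path $t_0,\dots,t_{L+3}$ with a single loop, at $t_{6i}$. It carries
$$U(t_j,j)=U_0\quad(0\le j\le L),\qquad U(t_j,j-3)=f_i(U_0)\quad(3\le j\le L+3).$$
 Its end states are $[U_0,0]$ and $[f_i(U_0),L]$.

On an edge $t_jt_{j+1}$, condition (C1) says that $U(t_j,p)=U(t_{j+1},p+1)$ for all $p\equiv j\pmod 3$ with $0\le p<L$. This holds in both kinds of segment. At the loop, the only occupied rooms are $6i$ and $6i-3$, and they carry $U_0$ and $f_i(U_0)$. So (C1) and (C2) hold there too. In each segment, lifted door edges connect every occupied vertex at one end to an occupied vertex at the other.

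If $d<\infty$, we can concatenate segments, traversed in either direction, to get a path from state $[S,0]$ to state $[F,L]$. Add a loop at each end. Conditions (C1) and (C2) still hold, since no door between rooms of color 0 touches room $0$ or room $L$.

The occupied vertices thus form a union of free components. The start site at the first node is connected to an occupied vertex at the last node, and then by (B3) to the target site there. By (1), this test distinguishes $G$ and $H$.

*Step 5: two layouts for stable colorings.* For four colors, take rooms $(i,x)$ of color $x$, where $i\in\{1,\dots,r\}$ is read modulo $r$ and $x\in\{0,1,2,3\}$. For each $i$, add six doors:

- an identity door $(i,1)\to(i+1,2)$;
- a door $(i,1)\to(i,3)$ carrying $f_i$;
- identity doors $(i,x)\to(i,y)$ for $(x,y)=(0,1),(0,2),(0,3),(2,3)$.

Put $p_S=(1,0)$ and $p_F=(1,1)$. The walk $(i,0),(i,1),(i+1,2),(i+1,0)$ advances the index. The walk $(i,0),(i,1),(i,3),(i,0)$ applies $f_i$, and its reverse applies $f_i^{-1}$.

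For three colors and $r=1$, take one room of each color $0,1,2$. Add identity doors $0\to1$ and $1\to2$, and a door $2\to0$ carrying $f_1$. Put $p_S=0$ and $p_F=1$.

In either layout, a solution of the puzzle gives a walk through the doors that carries $S$ in room $p_S$ to $F$ in room $p_F$. Let $T$ be the path with one node for each position of this walk, in the corresponding state, and with loops at its two ends.

Every room has exactly one door to each other color and none to its own color. So, over an edge of $T$, the only relevant door with an occupied side is the one that the walk traverses. Hence (C1) and (C2) hold. As in Step 4, the two sites lie in one free component, so $T$ distinguishes $G$ and $H$.

*Step 6: making the graphs regular.* Let $G,H$ come from Step 5. For $x\ne y$, each non-ground vertex of color $x$ has exactly one neighbor of color $y$. So every $\{x,y\}$-block is a single edge, except possibly the block containing $o_x$ and $o_y$. Since $|V_x|=|V_y|$, every $\{x,y\}$-block has equally many vertices of its two colors.

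Replace each vertex by three clones of the same color. Replace each $\{x,y\}$-block, including one-vertex blocks when $x=y$, by a cycle through all its clones. If $x\neq y$, let the cycle alternate between the two colors. The resulting graphs $G^\sharp,H^\sharp$ are simple and connected, and they have the same counts. Every vertex has exactly two neighbors of each color.

Let $T$ be connected, with at least one edge or loop. Every node then meets an edge or loop, so the three clones of any vertex of $T\times G$ are connected in $T\times G^\sharp$. Lifted blocks are connected before and after the replacement, and every edge lies in a lifted block. Hence $h(T,G^\sharp)=h(T,G)$, and likewise for $H$. A single node without a loop distinguishes neither pair. So the same connected tests distinguish both pairs, and we use $G^\sharp,H^\sharp$ in place of $G,H$.

*Step 7: conclusion.* In every case, a distinguishing test exists exactly when $d<\infty$. Proposition 1 gives the first assertion. By Proposition 1(1) and (2),
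$$2|X|R\cdot\alpha(G,H)>d.$$
For our three layouts, $2|X|R$ equals $36r+24$, $32r$ and $18$, respectively. Each is at most $60r$. ∎

**Proof of Proposition 3.** Fix a deterministic one-tape Turing machine with states $Q$ and alphabet $\Gamma$. Run it on a circular tape of $m$ cells, addressed relative to the head. Put $Z=Q\sqcup(\mathbb Z_m\times\Gamma)$. Represent the configuration with state $q$ and tape $w$ by the set
$$\{q\}\cup\{(j,w_j):j\in\mathbb Z_m\}.$$
For each transition $(q,\gamma)\mapsto(q',\gamma',\delta)$, where $\delta=\pm1$ is the head movement, define a partial injection $f$ by
$$q\mapsto q',\qquad(0,\gamma)\mapsto(-\delta,\gamma'),\qquad(j,\eta)\mapsto(j-\delta,\eta)\quad(j\ne0,\ \eta\in\Gamma).$$

A configuration is contained in $\operatorname{dom}f$ exactly when this transition applies, and its image is then the next configuration. A configuration contained in $\operatorname{im}f$ is the image of a configuration. So the moves from a configuration are exactly the forward and backward steps of the machine.

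Let $F$ be a halting configuration. Write $\ell(U)$ for the number of steps the machine takes from $U$ to $F$, with $\ell(U)=\infty$ if it never gets there. If $U$ steps to $U'$, then $U\neq F$, and determinism gives $\ell(U)=\ell(U')+1$. It follows that the puzzle with initial configuration $S\neq F$ has length exactly $\ell(S)$.

For (1), use a machine that increments an $(m-2)$-bit counter between two end markers, starting at zero and halting on overflow. Let $F$ be its final configuration.

For (2), use a polynomial-space machine for a PSPACE-complete language that blanks its tape before accepting. Take $m$ larger than its space bound on the given input. The accepting configuration is unique because addresses are relative to the head, and we take it as $F$.

For (3), let $f_1$ be a permutation of order $\lambda(m)$, and let $S$ contain one point from each cycle. The orbit of $S$ has exactly $\lambda(m)$ members. Take $F=f_1^{\lfloor\lambda(m)/2\rfloor}(S)$. ∎

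**Proof of Theorem 1.** Apply Proposition 2 to the puzzles of Proposition 3(1). The resulting graphs have $O(m)$ vertices and satisfy $\alpha(G,H)=\Omega(2^m)$. Choose $m=\lfloor\kappa n\rfloor$ for a sufficiently small constant $\kappa>0$. ∎

**Proof of Corollary 1.** In either product, a vertex with label $(x,a)$ has two neighbors with label $(y,a)$ for each color $y$. It has one neighbor with label $(x,a')$ for each $a'$ adjacent to $a$, and no others. By induction on the layers, its embedding is a function of its label, and this function is the same on both products. The filtration is therefore given by a rule in the sense of Definition 1, and Theorem 1 applies. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** The exponential lower bounds are Theorem 1. The lower bound for three stable colors follows from Propositions 2 and 3(3) and Landau's estimate.

For the upper bounds, we may assume that the counts agree, and we discard unused colors. By Proposition 1, there is a distinguishing test. Choose one, $T$, with the fewest nodes and then the fewest edges. It is connected, and each of its edge types occurs in $G$ and $H$. By Proposition 1(2), $\alpha(G,H)\le|V(T^\circ)|$.

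*The general bound.* For any test $T'$, call a family of sets $U_t\subseteq V_{c(t)}(G)$ **closed** if $\bigcup_t\{t\}\times U_t$ is a union of components of $T'\times G$. There are $2^{h(T',G)}$ closed families. Let $\operatorname{inj}(T',G)$ count those for which $t\mapsto(c(t),U_t)$ is injective.

Closedness is checked edge by edge. Grouping the nodes with equal $(c(t),U_t)$, as in Lovász's argument, therefore gives
$$2^{h(T',G)}=\sum_\theta\operatorname{inj}(T'/\theta,G), \tag{3}$$
where $\theta$ ranges over the partitions of the nodes into monochromatic classes. Each quotient $T'/\theta$ is again a test.

By (3) and induction, $\operatorname{inj}(T',G)=\operatorname{inj}(T',H)$ for all tests $T'$ with fewer nodes than $T$. Applying (3) to $T$ now gives $\operatorname{inj}(T,G)\ne\operatorname{inj}(T,H)$. So $T$ has an injective closed family $(U_t)$ in one of the graphs, say $G$. Consequently
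$$|V(T)|\le\sum_x2^{|V_x|}\le2^n,\qquad |V(T^\circ)|\le|V(T)|^2\le4^n.$$

*Three stable colors.* Keep the injective family $(U_t)$. Suppose that $x\ne y$ and that type $\{x,y\}$ occurs in $G$. By stability, every $\{x,y\}$-block meets both $V_x$ and $V_y$. Sending the trace of a union of blocks on $V_x$ to its trace on $V_y$ thus defines an isomorphism $\varphi_{xy}$ from a Boolean subalgebra of $2^{V_x}$ to one of $2^{V_y}$. Along an edge $tt'$ with colors $x,y$, closedness says that $U_{t'}=\varphi_{xy}(U_t)$.

By injectivity, each node of $T$ has at most one neighbor of each other color. Apart from its loops, $T$ is therefore a path or a cycle, and its colors follow the cyclic order $0,1,2$ in one direction. The claimed bound is immediate if $T$ has at most three nodes, so assume it has more. All three types with distinct colors then occur.

Put $\varphi=\varphi_{20}\varphi_{12}\varphi_{01}$. The $k$ nodes of color 0 carry distinct sets $U,\varphi(U),\dots,\varphi^{k-1}(U)$.

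The domains $\mathcal D_j=\operatorname{dom}\varphi^j$ form a decreasing chain of Boolean subalgebras of $2^{V_0}$, with $\mathcal D_{j+1}=\varphi^{-1}(\mathcal D_j)$. Each strict decrease lowers the number of atoms, and the chain is constant after its first repetition. So $\mathcal D_n=\mathcal D_{n+1}$, and $\varphi$ restricts to an automorphism of $\mathcal D_n$. This automorphism permutes at most $n$ atoms, so its order is at most $\lambda(n)$.

If $k>n$, then $U\in\mathcal D_n$, and hence $k\le\lambda(n)$. Otherwise $k\le n\le\lambda(n)$. Thus $T$ has at most $3\lambda(n)+2$ nodes and at most that many non-loop edges. This gives $|V(T^\circ)|\le6\lambda(n)+4$.

*Two colors.* Let $M_x=\mathbb Q^{V_x}$. Let $M_{xy}$ be the space of rational functions on the set $V_x\cup V_y$ that are constant on each $\{x,y\}$-block. Restriction gives a zigzag module
$$M(G):\qquad M_{00}\to M_0\leftarrow M_{01}\to M_1\leftarrow M_{11}.$$

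For any finite-dimensional module $M$ of this shape and any test $T'$, consider tuples with an element $u_t\in M_{c(t)}$ for each node and an element $u_e\in M_{xy}$ for each edge or loop of type $\{x,y\}$. Require that $u_e$ map to $u_t$ at each end $t$ of $e$. Let $h(T',M)$ be the dimension of the space of such tuples.

This number is invariant under isomorphism and additive under direct sums. For $M=M(G)$, the tuples correspond to the functions on $T'\times G$ that are constant on components. So $h(T',M(G))=h(T',G)$.

By Gabriel's theorem [12], every finite-dimensional zigzag module with five terms is a direct sum of copies of the 15 interval modules $I$. If $\mu_I(G)$ is the multiplicity of $I$ in $M(G)$, then
$$h(T',G)=\sum_I\mu_I(G)\,h(T',I).$$
Choose tests $T_1,\dots,T_b$, with $b\le15$, whose vectors $(h(T_i,I))_I\in\mathbb Q^{15}$ span the vectors of all tests. This choice does not depend on $G$ or $H$. If any test distinguishes the pair, then some $T_i$ does. Hence $\alpha(G,H)\le\max_i|V(T_i^\circ)|$, which is an absolute constant. ∎

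### A.4 Proofs for Section 5

**Proof of Theorem 3(1).** It suffices to compare two products that differ in one factor. Let $A$ be the product of the other factors. Then
$$|V(A)|\le(n+n^C)^{k-1}<n^{(C+1)k}\le2^{\varepsilon n}.$$
The two products are $(G\,\Box\,A)\sqcup(W\,\Box\,A)$ and $(H\,\Box\,A)\sqcup(W\,\Box\,A)$. The second summands are identical. On the first summands, the product color is a function of the label, so their diagrams agree by Theorem 1. Diagrams are additive under disjoint union. ∎

**Proof of Theorem 3(2).** Put $j=\lceil n/\log n\rceil$. Let $W_n$ be the disjoint union of $2j$ copies of $K_n$ and one copy of $K_3$, with a new color on every vertex. The graph $P=K_n^{\Box j}$ is connected and has at least $2^n$ vertices.

By Appendix A.3, some distinguishing test $T$ has at most $2^n$ nodes. Regard them as distinct vertices of $P$. Then $A=P\,\Box\,P\,\Box\,K_3$ contains $T^\circ$ as a minor, with branch sets
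$$A_t=(\{t\}\times P\times\{0\})\cup(P\times\{t\}\times\{1\}),\qquad A_{tt'}=\{(t,t',2)\},$$
where we fix one orientation of each non-loop edge $tt'$.

In $(G\sqcup W_n)^{\Box k}$, consider the vertices with one coordinate in $G$ and one in each of the $2j+1=k-1$ cliques. They induce $k!$ disjoint copies of $G\,\Box\,A$. The multiset color of a vertex tells us whether it lies in one of these copies and, if so, what its label is.

Use the filtration from Proposition 1(2) on these copies, and give time 2 to all other edges. At time 1, the values of $\beta_0$ for the two powers differ by $k!\,(h(T,G)-h(T,H))\ne0$. ∎

### A.5 Proofs for Section 6

**Proof of Theorem 4.** Hardness follows from Propositions 2 and 3(2). For two colors, compare the counts and evaluate the at most 15 fixed tests from Appendix A.3. This takes linear time.

For membership in PSPACE, we may assume that the counts agree. By Proposition 1, we must decide whether a distinguishing test exists. Put $K=G\sqcup H$.

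*Profiles.* A **rooted test** has either one root, or two roots of different colors. Let $e$ be the loop at the root in the first case, and the edge between the roots in the second. Let $D$ be the set of vertices of $T\times K$ over the roots. The **profile** $\pi(T)$ is the partition of $D$ induced by the components of $T\times K$. It takes polynomial space to store.

All lifts of $e$ have both ends in $D$. So the two decrements
$$h(T,G)-h(T+e,G)\qquad\text{and}\qquad h(T,H)-h(T+e,H)$$
can be computed from $\pi(T)$ in polynomial time. Call the profile **critical** if they differ.

If $\pi(T)$ is critical, then $T$ or $T+e$ distinguishes $G$ and $H$. Conversely, take a distinguishing test and insert its edges and loops one at a time. The edgeless test does not distinguish the graphs, so some insertion has different decrements. Thus a distinguishing test exists if and only if some rooted test has a critical profile.

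*Ears.* An **ear** is a rooted test obtained from the roots and a path, possibly with loops at some nodes, by identifying each end of the path with a root of the same color. The path may have a single node. Gluing rooted tests along their roots gives the join of their profiles. So every join of ear profiles is a profile.

Conversely, every profile is a join of ear profiles. To see this, suppose that a path in $T\times K$ connects $u,u'\in D$. It projects to a walk in $T$ from a root to a root. Unfold the walk into an ear $E$: each step along a non-loop edge creates a new node, and each step along a loop puts a loop at the current node. Then identify the two ends with their roots.

The path lifts to $E\times K$, so $u$ and $u'$ are equivalent in $\pi(E)$. There is also a color-preserving homomorphism $E\to T$ that fixes the roots, so $\pi(E)$ refines $\pi(T)$. The join of these ear profiles, over all equivalent pairs $u,u'$, is therefore $\pi(T)$.

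*The algorithm.* Guess the colors of the roots, and start with the discrete partition $\pi$ of $D$. Repeatedly guess an ear and replace $\pi$ by its join with the profile of that ear. Accept if $\pi$ is ever critical.

Each ear is guessed one edge or loop at a time. We store only the colors of its first and current nodes and the partition induced on the vertices over them. New edges attach only over the current node, so this partition can be updated without any other information. After the ends are identified with the roots, it gives the profile of the ear.

This is a nondeterministic algorithm using polynomial space. By Savitch's theorem that NPSPACE = PSPACE [13], separability is in PSPACE. ∎
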